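\documentclass[letter, 10pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPi}{\mathbf{\Pi}}

\title{\LARGE \bf
A Short Proof of Stability for Unconstrained Stochastic\\
Model Predictive Control under a Mismatch Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A short proof is given of the stability theorem of Paulson, Streif, and Mesbah for unconstrained stochastic model predictive control (SMPC) of linear systems with uncertain parameters and Gaussian noise. The setting is theirs: positive definite quadratic weights, a Lyapunov terminal cost, a well-defined optimal control law, and an inequality that limits plant--model mismatch. The expected optimal cost is shown to stay bounded by comparing the optimal policy with the zero input and with the shifted policy. No stability theorem for Markov processes is used.
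\end{abstract}

\section{Introduction}
\label{sec:intro}

Stochastic model predictive control (SMPC) selects each input by minimizing an expected cost over a finite horizon. When the plant has unknown constant parameters, the expectation can be approximated with generalized polynomial chaos (gPC) \cite{xiu02}. The controller then predicts with a model of the expansion coefficients, whereas the plant evolves with one fixed parameter value. Paulson, Streif, and Mesbah \cite[Theorem~1]{psm15} analyzed this closed loop for unconstrained linear systems with quadratic costs. They showed that a Lyapunov terminal cost and a condition on the plant--model mismatch keep the expected optimal cost bounded in time.

Related stability proofs for SMPC fall into two groups. The first establishes a geometric drift outside a compact set and then applies a criterion for Markov processes \cite{mey09} (e.g., \cite{cha13,pau15}). The proof in \cite{psm15}, which is adapted from Chatterjee and Lygeros \cite{cha13}, is of this kind. The second works with stochastic forms of input-to-state stability, in which the noise contributes an additive term (e.g., \cite{mca23,mca24,pfe24}). In particular, \cite[Theorem~3.2]{mca24} gives an exponential estimate of the form obtained below. That result concerns known system matrices and bounded noise, while \cite{pfe24} allows unbounded noise but also takes the system matrices as known.

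This paper proves the theorem of \cite{psm15} under its original hypotheses, with a self-contained argument in three short steps. The simplification rests on two observations. First, the upper bound on the optimal cost needs no stabilizing controller. The horizon is finite and the problem is unconstrained, so the cost of applying \emph{no input at all} suffices, even for an unstable plant. Second, this bound and the one-step cost decrease hold at every state, so they combine into a scalar linear recursion without any partition of the state space.

The individual devices are classical. The shifted policy is the standard tool of MPC \cite{may00}, and it is used here as in \cite{cha13,psm15}. Comparison with the zero input is familiar from finite-horizon linear quadratic control \cite{and90}, and bounding the optimal cost by a multiple of the stage cost is central to \cite{gru08}. Keeping the noise as an additive term follows the second group above. The contribution is to show that these devices alone yield the full theorem.

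After the control problem is recalled (Section~\ref{sec:problem}), the theorem is stated and its proof is compared with earlier ones (Section~\ref{sec:stability}). A scalar example illustrates the mismatch condition (Section~\ref{sec:case}). The whole proof is in Appendix~A.

\subsection*{Notation}

The nonnegative integers are written $\mathbb{N}_0$; $I_a$ is the identity matrix of size $a$; $\otimes$ is the Kronecker product; $\mathrm{tr}(\cdot)$ is the trace; $\E[\cdot]$ is expectation; and $\|z\|_S^2 := z^\top S z$. For symmetric matrices, $S \succ 0$ means that $S$ is positive definite, and $S \preceq T$ means that $T-S$ is positive semidefinite.

\section{Problem Statement}
\label{sec:problem}

The plant is the linear system
\begin{equation} \label{eq:plant}
x_{t+1} = A(\theta)x_t + B(\theta)u_t + Fw_t,
\end{equation}
with measured state $x_t \in \mathbb{R}^{n_x}$, input $u_t \in \mathbb{R}^{n_u}$, and i.i.d.\ Gaussian noise $w_t$ of mean zero and covariance $\Sigma$. The parameter $\theta$ is constant in time, and the controller knows only its distribution.

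Let $\varphi_0 = 1, \varphi_1, \ldots, \varphi_p$ be the orthogonal gPC basis, and let $\langle\cdot\rangle$ denote the average over the parameter distribution. Set $e := [1,0,\ldots,0]^\top \in \mathbb{R}^{p+1}$, so that a known state $x$ has coefficient vector $x \otimes e$. A \emph{policy} is a list $\pi = \{(L_i,g_i)\}_{i=0}^{N-1}$ of gains $L_i \in \mathbb{R}^{n_u \times n_x}$ and offsets $g_i \in \mathbb{R}^{n_u}$, where $N \geq 1$ is the horizon. It drives the prediction model
\begin{equation} \label{eq:model}
\begin{aligned}
\bPhi_{i+1} &= \mathbf{A}\bPhi_i + \mathbf{B}\bPi_i + \mathbf{F}w_i, \\
\bPi_i &= g_i \otimes e + (L_i \otimes I_{p+1})\bPhi_i.
\end{aligned}
\end{equation}
Here $\mathbf{F} = F \otimes e$, and $\mathbf{A}$ and $\mathbf{B}$ are the constant matrices obtained from $A(\theta)$ and $B(\theta)$ by Galerkin projection \cite[Section~IV-B]{psm15}. Their entries play no role in the proof.

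Given weights $Q \succ 0$ and $R \succ 0$, put $\mathbf{Q} := Q \otimes W$ and $\mathbf{R} := R \otimes W$, where $W := \mathrm{diag}(\langle\varphi_0^2\rangle, \ldots, \langle\varphi_p^2\rangle)$. Since $\varphi_0 = 1$,
\begin{equation} \label{eq:lift}
\|x \otimes e\|_{\mathbf{Q}}^2 = \|x\|_Q^2.
\end{equation}
The terminal weight $P \succ 0$ satisfies, for a gain $K$ and a number $\delta > 0$,
\begin{equation} \label{eq:lyap}
\mathbf{A}_K^\top P \mathbf{A}_K - P = -(1+\delta)(\mathbf{Q} + \mathbf{K}^\top \mathbf{R}\mathbf{K}),
\end{equation}
where $\mathbf{K} := K \otimes I_{p+1}$ and $\mathbf{A}_K := \mathbf{A} + \mathbf{B}\mathbf{K}$.

\textbf{Problem 1 (Unconstrained SMPC \cite[Problem~4]{psm15}):} Given $\bPhi_0 = \bPhi$, minimize over all policies $\pi$ the cost
\begin{equation} \label{eq:cost}
V_N(\bPhi,\pi) := \E\Big[\sum_{i=0}^{N-1} c_i + \|\bPhi_N\|_P^2\Big]
\end{equation}
along \eqref{eq:model}, where $c_i := \|\bPhi_i\|_{\mathbf{Q}}^2 + \|\bPi_i\|_{\mathbf{R}}^2$. The minimum is denoted by $V_N^\star(\bPhi)$.

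At a measured state $x$, the controller computes a minimizer $\pi^\star = \{(L_i^\star,g_i^\star)\}_{i=0}^{N-1}$ for $\bPhi = x \otimes e$ and applies $\pi_0^\star(x) := g_0^\star + L_0^\star x$. If the true parameter is $\hat\theta$, the closed loop is
\begin{equation} \label{eq:loop}
x_{t+1} = A(\hat\theta)x_t + B(\hat\theta)\pi_0^\star(x_t) + Fw_t, \quad t \in \mathbb{N}_0.
\end{equation}

\textbf{Remark 1:} As in \cite{psm15}, the definition of \eqref{eq:loop} presupposes that a minimizer is selected at each $x$ and that $\pi_0^\star$ is measurable. Likewise, the pair $(K,P)$ belongs to the data of Problem~1, whose cost is undefined without it.\footnote{In \cite{psm15}, the existence of $(K,P)$ is attributed to stabilizability of $(A(\theta),B(\theta))$ for each $\theta$. This alone does not suffice. Take $\theta$ uniform on $[-1,1]$ with the Legendre basis, $A = 2$, and $B(\theta) = 1$ for $\theta \geq 0$ and $-1$ otherwise. By parity $\mathrm{tr}(\mathbf{B}) = 0$, so the eigenvalues of $\mathbf{A}_K$ have mean $2$ for every $K$, which rules out \eqref{eq:lyap} with $P \succ 0$.}

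\section{Stability Analysis for Unconstrained SMPC}
\label{sec:stability}

\subsection{Preliminaries}

Abbreviate
\begin{equation*}
v(x) := V_N^\star(x \otimes e), \qquad b := \mathrm{tr}(\mathbf{F}^\top P \mathbf{F}\Sigma).
\end{equation*}
The function $v$ is an infimum of continuous functions of $x$, so it is measurable. By \eqref{eq:lift}, $v(x) \geq \|x\|_Q^2$.

From the minimizer $\pi^\star$ at $x$, form the \emph{shifted policy}
\begin{equation*}
\pi^f := \{(L_1^\star,g_1^\star), \ldots, (L_{N-1}^\star,g_{N-1}^\star), (K,0)\},
\end{equation*}
and let $V_N^f(\bPhi) := V_N(\bPhi,\pi^f)$. The policy $\pi^f$ depends on $x$ and is held fixed as $\bPhi$ varies. Let $\bPhi_1^\star$ be the first state predicted by \eqref{eq:model} under $\pi^\star$ from $x \otimes e$, and let $x_1$ be the true successor of $x_0 = x$ in \eqref{eq:loop}. The mismatch condition of \cite[eq.~(29)]{psm15} requires that, for all $x \in \mathbb{R}^{n_x}$,
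\begin{equation} \label{eq:mismatch}
\E\big[V_N^f(x_1 \otimes e)\big] \leq \E\big[V_N^f(\bPhi_1^\star)\big].
\end{equation}

\subsection{Stability through two comparison policies}

The following statement is \cite[Theorem~1]{psm15}, together with a quantitative bound.

\textbf{Theorem 1:} Let \eqref{eq:loop} be the closed loop defined by Problem~1 for a fixed $\hat\theta$, and assume \eqref{eq:mismatch}. There are constants $\gamma > 1$ and $d \geq 0$, independent of $\hat\theta$, such that
\begin{equation} \label{eq:main}
\E[v(x_t) \,|\, x_0 = x] \leq (1 - 1/\gamma)^t\, v(x) + \gamma b + d
\end{equation}
for all $x \in \mathbb{R}^{n_x}$ and $t \in \mathbb{N}_0$. In particular, for every $x$,
\begin{equation*}
\sup_{t \in \mathbb{N}_0} \E[V_N^\star(x_t \otimes e) \,|\, x_0 = x] < \infty.
\end{equation*}

\noindent Proof: Given in Appendix A. $\hfill\blacksquare$

Because $v(x) \geq \|x\|_Q^2$, the state is also bounded in mean square. The geometric drift noted after the theorem in \cite{psm15} follows as well: the one-step inequality \eqref{eq:drift} of the proof gives
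\begin{equation*}
\E[v(x_1) \,|\, x_0 = x] \leq \big(1 - \tfrac{1}{2\gamma}\big)v(x)
\end{equation*}
outside the compact set $\{x : \|x\|_Q^2 \leq 2(\gamma b + d)\}$.

\subsection{Comparison with earlier proofs}

The proof in \cite{psm15} uses three propositions and three auxiliary sets, as does, in outline, its model \cite[Theorem~3 and Propositions~1, 4, 5]{cha13}. Its parts are treated here as follows.
\begin{itemize}
\item The upper bound \cite[Proposition~4]{psm15}, obtained by chaining $N$ Lyapunov inequalities along the trajectory of the terminal controller, is not needed. It is replaced by the fact that the zero input has quadratic cost.
\item The terminal inequalities inside and outside a set $D$ \cite[Proposition~3]{psm15}, and the estimate involving the event $\bPhi_N^\star \in D$, reduce to a single substitution of \eqref{eq:lyap} in the shift computation.
\item The sets $D'$ and $D''$ and the growth argument for $V_N^\star$ \cite[Appendix~C]{psm15} are not needed.
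\item The quoted drift criterion \cite[Proposition~2]{psm15} is replaced by summing a geometric series.
\end{itemize}
No structure of the optimal value function is required either, such as the piecewise quadratic form from which \cite{pfe24} derives its upper bound.

The price of the zero input lies in the constants: $\gamma$ and $d$ can grow exponentially with $N$ when $\mathbf{A}$ is unstable. The theorem of \cite{psm15} asserts no constants, so its strength is unaffected. Any sharper pair $\gamma > 1$, $d \geq 0$ satisfying \eqref{eq:upper} may be used in \eqref{eq:main}.

\section{Case Study: A Scalar Plant}
\label{sec:case}

The following example shows that \eqref{eq:mismatch} can hold for an open-loop unstable plant, and that it cannot be omitted. Take $A(\theta) = \theta$, $B = F = 1$, and $\Sigma = \sigma^2 > 0$. Let $\theta = 1 + \xi/2$ with $\xi$ uniform on $[-\sqrt{3},\sqrt{3}]$. In the basis $\{1,\xi\}$,
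\begin{equation*}
\mathbf{A} = \begin{bmatrix} 1 & 1/2 \\ 1/2 & 1 \end{bmatrix}, \qquad \mathbf{B} = W = I_2.
\end{equation*}
For $Q = R = 1$, $K = -1$, and $\delta = 1/8$, the solution of \eqref{eq:lyap} is $P = 3I_2$. With $N = 1$, the cost of the input $u$ at the state $x$ is
\begin{equation*}
\tfrac{7}{4}x^2 + u^2 + 3(x+u)^2 + 3\sigma^2.
\end{equation*}
Hence $\pi_0^\star(x) = -\tfrac{3}{4}x$ and $v(x) = \tfrac{5}{2}x^2 + 3\sigma^2$. Moreover, $V_1^f(\bPhi) = \tfrac{11}{4}\bPhi^\top\bPhi + 3\sigma^2$ and
\begin{equation*}
x_1 = (\hat\theta - \tfrac{3}{4})x + w_0, \qquad \bPhi_1^\star = [\tfrac{1}{4}x + w_0, \; \tfrac{1}{2}x]^\top.
\end{equation*}
Thus \eqref{eq:mismatch} holds exactly when $|\hat\theta - 3/4| \leq \sqrt{5}/4$, which includes the unstable plant $\hat\theta = 5/4$. Here $b = 3\sigma^2$, and setting $u = 0$ gives $\gamma = 19/4$ and $d = 3\sigma^2$. For these $\hat\theta$, Theorem~1 reads
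\begin{equation*}
\E[v(x_t) \,|\, x_0 = x] \leq (15/19)^t\, v(x) + \tfrac{69}{4}\sigma^2.
\end{equation*}
At $\hat\theta = 7/4$, which also lies in the support of $\theta$, the closed loop is a random walk and $\E[v(x_t)]$ is unbounded.

\section{Conclusions}
\label{sec:conclusions}

For unconstrained SMPC with the terminal cost \eqref{eq:lyap} and the mismatch condition \eqref{eq:mismatch}, the stability theorem of \cite{psm15} follows from two policy comparisons and a geometric series. The Lyapunov equation and the mismatch condition are each used once.

\appendix

\subsection{Proof of Theorem 1}

\emph{Step 1: the zero input.} Start \eqref{eq:model} at $x \otimes e$ with all $L_i = 0$ and $g_i = 0$. Then $\bPhi_i$ equals $\mathbf{A}^i(x \otimes e)$ plus a zero-mean term that does not depend on $x$. The cost \eqref{eq:cost} is therefore $x^\top H x + d$ for a fixed symmetric matrix $H$ and a constant $d \geq 0$. Since $Q \succ 0$, there is a $\gamma > 1$ with $H \preceq \gamma Q$. By optimality,
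\begin{equation} \label{eq:upper}
v(x) \leq \gamma\|x\|_Q^2 + d \quad \text{for all } x.
\end{equation}

\emph{Step 2: the shifted policy.} Fix $x_0 = x$. Run \eqref{eq:model} from $x \otimes e$ for $N+1$ steps, using $\pi^\star$ and then $(K,0)$, so that $\bPhi_1 = \bPhi_1^\star$. The first $N$ steps have cost $v(x)$. The last $N$ steps follow $\pi^f$ with noise independent of $\bPhi_1^\star$, so they have cost $\E[V_N^f(\bPhi_1^\star)]$. The shared stage costs cancel in the difference:
\begin{align}
& \E[V_N^f(\bPhi_1^\star)] - v(x) \notag\\
& \quad = \E\big[c_N + \|\bPhi_{N+1}\|_P^2 - \|\bPhi_N\|_P^2\big] - c_0 \notag\\
& \quad = b - \delta\,\E[c_N] - c_0 \;\leq\; b - \|x\|_Q^2. \label{eq:shift}
\end{align}
The second equality follows from \eqref{eq:lyap}, because $c_N = \|\bPhi_N\|^2_{\mathbf{Q} + \mathbf{K}^\top\mathbf{R}\mathbf{K}}$ and $\E\|\bPhi_{N+1}\|_P^2 = \E\|\mathbf{A}_K\bPhi_N\|_P^2 + b$. The inequality follows from \eqref{eq:lift}.

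\emph{Step 3: the recursion.} Apply optimality, \eqref{eq:mismatch}, \eqref{eq:shift}, and \eqref{eq:upper}, in that order:
\begin{align}
\E[v(x_1)] & \leq \E[V_N^f(x_1 \otimes e)] \leq \E[V_N^f(\bPhi_1^\star)] \notag\\
& \leq v(x) - \|x\|_Q^2 + b \notag\\
& \leq (1 - 1/\gamma)\,v(x) + b + d/\gamma. \label{eq:drift}
\end{align}
This holds for every $x$, and $w_t$ is independent of $x_t$. Hence
\begin{equation*}
\E[v(x_{t+1})] \leq (1 - 1/\gamma)\,\E[v(x_t)] + b + d/\gamma
\end{equation*}
for all $t \in \mathbb{N}_0$. Iterating and using $\sum_{k \geq 0}(1 - 1/\gamma)^k = \gamma$ gives \eqref{eq:main}. $\hfill\blacksquare$

\end{document}
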